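# Local Minima of the Learning Cost in Extremum Seeking-based Adaptive Control with an Estimated Switching Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost that is minimized in extremum seeking-based indirect adaptive control. In a robust controller of Benosman and Xia, the norm $\rho$ of the parameter estimate multiplies a sign function. We ask which tracking costs are free of spurious local minima in $\rho$, when switching is ideal and each cycle starts on the reference. First, for Lipschitz uncertainties with a positive Lipschitz bounding function, we show that a suitably discounted integral of the $1$-norm of the switching variable decreases strictly until tracking is perfect. Next, we show that every positive definite quadratic cost has spurious minima near any prescribed finite set of gains in $(0,\bar\rho)$, for some uncertainty within the bound $\bar\rho$.

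For state-independent uncertainties with a constant bound we obtain two exact results. With relative degree one and diagonal weights, raising the gain from $\rho\in(0,\bar\rho)$ multiplies the quadratic cost by at most $1+\big(\frac{\bar\rho-\rho}{\bar\rho+\rho}\big)^3$, and this is sharp. With any relative degree, weighted $1$-norms of the switching variable are the only nonnegative, locally Lipschitz running costs vanishing at zero that are always monotone. If the uncertainty may be large, every other such cost approximates, after a shift and a rescaling, any continuous function on a compact range of gains. We apply the results to a two-link manipulator.

## 1 Introduction

Feedback linearization leaves a residual term in the error dynamics when the model is uncertain. The modular approach to adaptive control [3] handles this term in two stages. A robust feedback makes the tracking error input-to-state stable (ISS) with respect to a parameter estimation error, and a separate identifier reduces that error. Benosman and Xia [1] use extremum seeking (ES), see e.g. [4], as the identifier. It adjusts the estimate $\widehat\Delta$ from measurements of a tracking cost.

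ES is a local search, so its success depends on the shape of this cost. In [1] the cost is assumed to be analytic, with a minimum at the true parameter, and the initial estimate is assumed to be close to it. The sequel [2] turns to Bayesian optimization to guard against local minima. These assumptions and remedies leave open whether such minima exist, and whether a better cost would remove them.

In this work we settle both points for the controller of [1] in which $\|\widehat\Delta\|$ acts as a switching gain. One might expect any sensible cost to decrease as this gain grows. We show that essentially only one does: the integral of the $1$-norm of the switching variable (Theorems 1 and 4). The quadratic cost used in [1] can have arbitrarily many spurious minima, arbitrarily close to the true bound (Theorem 2). For relative degree one and state-independent uncertainties with a constant bound, we find the exact worst-case height of the barriers (Theorem 3).

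The closest earlier result that we know is Megretski's bound $\sqrt2$ on the $L_2$ gain of a loop with a rate limiter [5]. The value $2$ taken by our bound at $\rho=0$ is a variant of it. Theorem 3 compares two arbitrary gains and accounts sharply for the size of the uncertainty. Adaptive sliding mode laws, e.g. [6], have long increased the gain in proportion to the modulus of the switching variable. Their analysis concerns reaching the sliding surface, whereas we compare the costs of insufficient gains. Recent studies of spurious minima, e.g. [7, 8], treat linear filters and linear feedback.

Several tools are borrowed. The comparison behind Theorem 1 is the usual one for subdifferential evolutions [9] and penalty methods [10]. Cubic storage functions appear in [11]. The proof of Theorem 4 uses dither averaging [12] and the idea of steering a family of systems with one input [13].

Section 2 collects notation. Section 3 formulates the problem and treats uncertainties that depend on state and time. Section 4 gives the exact results for time-dependent uncertainties. Section 5 discusses the manipulator, and Section 6 concludes.

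## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the usual vector norms, and $\mathbf e_i$ for the $i$-th unit vector. The set-valued map $\operatorname{Sign}$ acts componentwise, with $\operatorname{Sign}(0)=[-1,1]$. Solutions of differential inclusions are absolutely continuous, and relations between derivatives hold almost everywhere. All inclusions below have compact convex values and linear growth, and are measurable in time and upper semicontinuous in the state. Hence solutions exist [14].

For $s\in\operatorname{Sign}(\sigma)$ and $s'\in\operatorname{Sign}(\sigma')$ we have
$$
(\sigma-\sigma')^Ts'\ \le\ \|\sigma\|_1-\|\sigma'\|_1\ \le\ (\sigma-\sigma')^Ts. \tag{1}
$$
In particular $(\sigma-\sigma')^T(s-s')\ge0$.

**Lemma 1.** *Let $\rho\ge0$, and let scalar functions satisfy $\dot v_j\in\rho\operatorname{Sign}(w-v_j)+p_j$ for $j=1,2$. Then*
$$
|v_1(t)-v_2(t)|\le|v_1(0)-v_2(0)|+\int_0^t|p_1-p_2|.
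$$

*Proof.* By (1), $\frac{d}{dt}|v_1-v_2|\le|p_1-p_2|$. ∎

## 3 The case of state and time-dependent uncertainties

### 3.1 System model and robust controller

As in [1], the plant has $m$ outputs, relative degrees $r_1,\dots,r_m$ with sum $n$, and the linearized form
$$
y^{(r)}=b(\xi)+A(\xi)u+\Delta b(t,\xi),\qquad \|\Delta b(t,\xi)\|\le\bar\rho\,\|L(\xi)\|.
$$
We take this form to be valid globally, with $A(\xi)$ invertible. The function $L$ is known, and $\bar\rho>0$ bounds the norm of the uncertain matrix $\Delta(t)$.

Let $z=\xi-\xi_d(t)$ be the tracking error. The nominal feedback $u_n$ gives $\dot z=\tilde Az+\tilde B\Delta b$. Here $\tilde A$ is block diagonal with Hurwitz companion blocks, and column $i$ of $\tilde B$ is the last unit vector of block $i$. Define
$$
\tilde A^TP+P\tilde A=-I,\qquad V(z)=z^TPz,\qquad C=\tilde B^TP,\qquad \sigma=Cz.
$$
The robust controller of [1, Case 2] is
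$$
u=u_n-A^{-1}(\xi)\big[\|L(\xi)\|^2\sigma+\|\widehat\Delta\|\,\|L(\xi)\|\operatorname{sign}(\sigma)\big].
$$
Put $\rho=\|\widehat\Delta\|$, $\ell(t,z)=\|L(\xi_d(t)+z)\|$ and $d(t,z)=\Delta b(t,\xi_d(t)+z)$. The closed loop is
$$
\dot z\in\tilde Az+\tilde B\big[d-\ell^2\sigma-\rho\,\ell\operatorname{Sign}(\sigma)\big],\qquad 0\le t\le t_f. \tag{2}
$$

**Assumption 1.** Each cycle starts at $z(0)=0$ with the same reference and uncertainty, and $\rho$ is constant during the cycle.

**Assumption 2.** The function $\ell$ is Lipschitz in $(t,z)$ and lies between two positive constants.

**Assumption 3.** The function $d$ is measurable in $t$, Lipschitz in $z$ uniformly in $t$, and satisfies $\|d\|\le\bar\rho\,\ell$.

By *the data* we mean $\tilde A$, $\tilde B$, $t_f$, $\bar\rho$, and the bounds and Lipschitz constants in Assumptions 2 and 3.

Since $P$ is block diagonal, $C\tilde B=\operatorname{diag}\{k_1,\dots,k_m\}$ with $k_i>0$. Let $E=\tilde B(C\tilde B)^{-1}$ and $\Pi=I-EC$. Then $\Pi$ projects onto $\ker C$ along the range of $\tilde B$. Every solution can therefore be written as
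$$
z=E\sigma+\zeta,\qquad \dot\zeta=\Pi\tilde A(E\sigma+\zeta),\qquad\zeta(0)=0. \tag{3}
$$
Completing a square as in [1] gives the ISS estimate
$$
\dot V\le-\|z\|^2+2(\bar\rho-\rho)\ell\|\sigma\|-2\ell^2\|\sigma\|^2\le-\|z\|^2+\tfrac12\max\{\bar\rho-\rho,0\}^2 .
$$
Thus all solutions stay in a ball determined by the data, and $z\equiv0$ when $\rho\ge\bar\rho$.

**Lemma 2.** *Under Assumptions 1–3 there is a real $\lambda_0$, depending only on the data, with the following property. Let $z_1,z_2$ solve (2) with gains $0\le\rho_1\le\rho_2\le\bar\rho$, and let $U=V(z_1-z_2)/\ell(t,z_1)$. Then*
$$
\dot U\le\lambda_0U+2(\rho_2-\rho_1)\big(\|Cz_1\|_1-\|Cz_2\|_1\big). \tag{4}
$$
*If $\ell$ is constant and $d$ depends only on $t$, one can take $\lambda_0=-1/\lambda_{\max}(P)$.*

*Proof.* Let $x=z_1-z_2$, $\ell_j=\ell(t,z_j)$ and $g_j=d(t,z_j)-\ell_j^2Cz_j$. Let $s_j$ be the selections of $\operatorname{Sign}(Cz_j)$ in (2). Then
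$$
\tfrac{d}{dt}V(x)=-\|x\|^2+2(Cx)^T\big[g_1-g_2+\rho_2(\ell_2-\ell_1)s_2\big]+2\ell_1(Cx)^T(\rho_2s_2-\rho_1s_1).
$$
The middle term is at most a constant times $V(x)$. By (1), the last term is at most $2\ell_1(\rho_2-\rho_1)(\|Cz_1\|_1-\|Cz_2\|_1)$. Since $\dot z_1$ is bounded in terms of the data, so is $\dot\ell_1/\ell_1$. This gives (4). In the special case the middle term is nonpositive and $\dot\ell_1=0$. ∎

The last term of (4) is at most a constant times $(\rho_2-\rho_1)\sqrt U$. By Gronwall's inequality, the solution $z_\rho$ is unique and is Lipschitz in $\rho$, uniformly in $t$. Substituting $z=0$ in (2), we find that $z_\rho\equiv0$ exactly when
$$
\rho\ \ge\ \rho^\circ:=\operatorname*{ess\,sup}_{0\le t\le t_f}\frac{\|d(t,0)\|_\infty}{\ell(t,0)}. \tag{5}
$$

### 3.2 Learning objectives

We consider the costs
$$
J(\rho)=\int_0^{t_f}e^{-\lambda t}F(z_\rho(t))\,dt, \tag{6}
$$
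where $\lambda\ge0$, and $F\ge0$ is locally Lipschitz with $F(0)=0$. Each is continuous and vanishes on $[\rho^\circ,\infty)$. A *spurious minimum* is a local minimizer of $J$ on $[0,\infty)$ at which $J>0$. Every estimate of that norm is then a local, nonglobal minimizer of $\widehat\Delta\mapsto J(\|\widehat\Delta\|)$. Our objective is to decide which $F$ exclude such points.

### 3.3 A cost without spurious minima

**Theorem 1.** *Consider (2) under Assumptions 1–3, with $F(z)=\|Cz\|_1$ and a discount rate $\lambda\ge0$ such that $\lambda>\lambda_0$. Then $J$ is strictly decreasing on $[0,\rho^\circ]$, and so has no spurious minimum.*

*Proof.* Let $\rho_1<\rho_2\le\rho^\circ$. Multiplying (4) by $e^{-\lambda t}$ and integrating, we obtain
$$
(\lambda-\lambda_0)\int_0^{t_f}e^{-\lambda t}U\,dt\le2(\rho_2-\rho_1)\big(J(\rho_1)-J(\rho_2)\big).
$$
Hence $J(\rho_2)\le J(\rho_1)$, and equality forces $z_1\equiv z_2$. In that case (2) gives $\rho_1s_1=\rho_2s_2$, so $\|s_2\|_\infty<1$ and $\sigma\equiv0$. By (3), $z_1\equiv0$, which contradicts $\rho_1<\rho^\circ$. ∎

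This cost allows learning from any initial gain.

**Corollary 1.** *In the setting of Theorem 1, let $\Lambda>0$ be a Lipschitz constant of $J$, and let $0<\mu\le1/\Lambda$ and $J_0>0$. From any $\rho_0\ge0$, the iteration*
$$
\rho_{k+1}=\max\{0,\ \rho_k+\mu(J(\rho_k)-J_0)\}
$$
*converges monotonically to the least gain whose cost is at most $J_0$.*

*Proof.* The update map is continuous and nondecreasing, and it fixes that gain. By Theorem 1 it moves smaller gains strictly up and larger gains strictly down. The iterates are thus monotone and bounded, and their limit is the only fixed point. ∎

### 3.4 The case of quadratic costs

For $0\le\rho<\bar\rho$ define
$$
\gamma(\rho)=\frac{\bar\rho-\rho}{\bar\rho+\rho}.
$$

**Theorem 2.** *Consider (2) under Assumptions 1 and 2, with $F(z)=z^TWz$, $W>0$, and any $\lambda\ge0$. Let $0<c_1<\dots<c_N<\bar\rho$ and $0<\nu<1$. There are a smooth scalar function $p$ with $|p|\le\bar\rho$ and numbers $\varepsilon_k\in(0,\nu)$ such that, for $d=\ell\,p(t)\mathbf e_1$,*
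$$
J(c_k\pm\varepsilon_k)>\big(1+(1-\nu)\gamma(c_k)^3\big)J(c_k)>0,\qquad k=1,\dots,N. \tag{7}
$$
*The intervals $(c_k-\varepsilon_k,c_k+\varepsilon_k)$ are disjoint, and each contains a spurious minimum.*

*Proof.* We first prove (7) for the scalar model
$$
\dot v\in p-\rho\operatorname{Sign}(v),\qquad v(0)=0,\qquad j(\rho)=\int_0^\infty v_\rho^2\,dt .
$$
In Steps 1 and 2 we scale $v$, $p$ and $\rho$ so that $\bar\rho=1$.

*Step 1: one minimum.* Fix $c\in(0,1)$, and put $\gamma=\gamma(c)$ and $\omega=\gamma^{-3}>1$. For small $\varepsilon>0$, let $p$ take the successive values
$$
c+\varepsilon,\qquad -1,\qquad -c+\varepsilon\omega
$$
on intervals of lengths $1$, $\varepsilon(1+\omega)/(1+c)$ and $\gamma$, and let it vanish afterwards.

Let $\rho=c+\varepsilon h$ with $|h|\le1$. On the first interval $v=\varepsilon(1-h)t$. On the second, $v$ falls to zero with slope $-(1+\rho)$, and it has time to do so because $1-h<1+\omega$. It then continues with slope $-(1-\rho)$ and ends at
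$$
-\varepsilon(1-\rho)\Big(\frac{1+\omega}{1+c}-\frac{1-h}{1+\rho}\Big)=-\varepsilon\gamma(\omega+h)+O(\varepsilon^2).
$$
On the third interval $v$ rises with slope $\varepsilon(\omega+h)$, and stays at zero if it gets there. Any remainder is $O(\varepsilon^2)$ and is then removed at rate $\rho$. Therefore
$$
\begin{aligned}
j(c+\varepsilon h)&=\frac{\varepsilon^2}{3}\big[(1-h)^2+\gamma^3(\omega+h)^2\big]+O(\varepsilon^3)\\
&=\frac{\varepsilon^2}{3}(1+\omega)(1+\gamma^3h^2)+O(\varepsilon^3).
\end{aligned}\tag{8}
$$
For a fixed $\rho>c$, on the other hand, $v$ is $O(\varepsilon)$ and is nonzero only for a time $O(\varepsilon)$. Hence $j(\rho)=O(\varepsilon^3)$.

*Step 2: several minima.* Stretching a signal in time by a factor $M$ multiplies $j$ by $M^3$. If signals are separated by long enough pauses, their costs add for all $\rho\in[c_1/2,1]$.

We treat $c_N,c_{N-1},\dots,c_1$ in this order. Suppose a signal satisfies (7), with $j$ in place of $J$, at the indices above $k$. Let $S$ bound its cost on $[c_1/2,1]$. With $\gamma=\gamma(c_k)$, choose $H>0$ so that
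$$
(1+\gamma^3)H>\big(1+(1-\nu)\gamma^3\big)(H+S).
$$
Append the signal of Step 1 for $c=c_k$, stretched so that its own cost at $c_k$ is $H$. As $\varepsilon_k\to0$, its costs at $c_k\pm\varepsilon_k$ tend to $(1+\gamma^3)H$ by (8). Its costs at the previously used gains tend to zero. A small $\varepsilon_k$ thus gives (7) at index $k$, preserves the earlier inequalities, and keeps the intervals disjoint.

By Lemma 1 we may smooth the final signal $p$ and keep these strict inequalities. Choose $\tau$ so that $p$ and all $v_\rho$ with $\rho\ge c_1/2$ vanish on $[\tau,\infty)$.

*Step 3: transfer to the plant.* Take $d=\ell\,p(t/\beta)\mathbf e_1$ with $\beta$ small, and let $\ell_0=\ell(0,0)$. On $[0,\beta\tau]$ we have $z=O(\beta)$. Hence $\zeta=O(\beta^2)$ by (3), and
$$
\dot\sigma\in\ell_0C\tilde B\big[p(t/\beta)\mathbf e_1-\rho\operatorname{Sign}(\sigma)\big]+O(\beta).
$$
Applying Lemma 1 to each component gives
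$$
z=\beta\ell_0v_\rho(t/\beta)\tilde B\mathbf e_1+O(\beta^2).
$$
In particular $z(\beta\tau)=O(\beta^2)$. Afterwards $d=0$ and $V$ is nonincreasing. Thus
$$
J(\rho)=\beta^3\ell_0^2\,(\tilde B\mathbf e_1)^TW(\tilde B\mathbf e_1)\,j(\rho)+O(\beta^4),
$$
and (7) holds for small $\beta$.

By (7), the minimum of $J$ on $[c_k-\varepsilon_k,c_k+\varepsilon_k]$ is attained in the interior. It is positive, since $J(c_k+\varepsilon_k)>0$ implies $c_k+\varepsilon_k<\rho^\circ$. ∎

**Remark 1.** The points $c_k$ may be arbitrarily close to $\bar\rho$. So no fixed bound on the initial estimation error excludes spurious minima for all uncertainties allowed by Assumption 3.

The rise of a quadratic cost is nevertheless limited.

**Lemma 3.** *Under Assumptions 1–3, with $F(z)=z^TWz$ and $W>0$, there is a constant $K_0$ such that $J(\rho_2)\le K_0J(\rho_1)$ whenever $\rho_1\le\rho_2$. It depends only on the data, $W$ and $\lambda$.*

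*Proof.* We may assume $\rho_1<\rho_2\le\bar\rho$. Let $x=z_1-z_2$, $\tilde U=e^{-\lambda_0t}U$ and $\psi=e^{-\lambda_0t}\tilde U^{1/2}$. By (4),
$$
\tfrac{d}{dt}\tilde U^{3/2}\le3(\rho_2-\rho_1)\,\psi\,\big(\|Cz_1\|_1-\|Cz_2\|_1\big).
$$
Integrating and using the triangle inequality gives $\int\psi\|Cx\|_1\le2\int\psi\|Cz_1\|_1$. Since $\psi$ is comparable to $\|x\|$, we obtain, up to constants,
$$
\|Cx\|_{L_2}^2\lesssim\|x\|_{L_2}\|z_1\|_{L_2}.
$$
By (3), $\|x\|_{L_2}\lesssim\|Cx\|_{L_2}$. Hence $\|x\|_{L_2}\lesssim\|z_1\|_{L_2}$, and the claim follows. ∎

## 4 The case of time-dependent uncertainties

**Assumption 4.** The function $\ell$ is a positive constant, and $d$ is a bounded measurable function of $t$ alone.

This covers Case 2 of [1] with constant $L$ and a state-independent uncertainty. It also covers Case 3 of [1] with $Q=0$ and $\ell=C_1$. With $A_c=\tilde A-\ell^2\tilde BC$, the closed loop is
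$$
\dot z\in A_cz+\tilde B\big[d(t)-\rho\,\ell\operatorname{Sign}(Cz)\big]. \tag{9}
$$
Its $m$ blocks are decoupled, $(A_c,\tilde B)$ is controllable, and $A_c^TP+PA_c<0$.

### 4.1 Case 1: quadratic costs and relative degree one

**Theorem 3.** *Consider (9) under Assumptions 1, 3 and 4, with all $r_i=1$. Let $F(z)=z^TWz$ with $W>0$ diagonal, and let $\lambda\ge0$. For $0\le\rho_1<\bar\rho$ and $\rho_2>\rho_1$,*
$$
J(\rho_2)\le\left[1+\Big(\frac{\bar\rho-\rho_1}{\bar\rho+\rho_1}\Big)^3\right]J(\rho_1). \tag{10}
$$
*For each $\rho_1\in(0,\bar\rho)$, no smaller factor is valid for all such $d$ and $\rho_2$.*

*Proof.* Sharpness follows from Theorem 2. It suffices to prove (10) for one component. After division by $\ell$, the two solutions satisfy
$$
\dot v_j\in-av_j+p-\rho_j\operatorname{Sign}(v_j),\qquad a>0,\qquad|p|\le\bar\rho .
$$
Put $\gamma=\gamma(\rho_1)$, $\delta=\rho_2-\rho_1$ and $K=1+\gamma^3$. Let $\phi(v)=\gamma v$ for $v\ge0$ and $\phi(v)=v$ for $v<0$. Define
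$$
M=\begin{cases}\phi(v_1)-\phi(v_2),&v_1\ge v_2,\\ \phi(-v_1)-\phi(-v_2),&v_1<v_2,\end{cases}
\qquad S=\frac{K M^3}{3\gamma^3\delta}\ge0 .
$$
We claim that
$$
\dot S\le Kv_1^2-v_2^2. \tag{11}
$$
This is clear where $v_1=v_2$, since $\dot S=0$ there. By symmetry we may suppose $v_1>v_2$. The terms $-av_j$ contribute $-aM\le0$ to $\dot M$, and we drop them. Almost everywhere on $\{v_j=0\}$ we have $\frac{d}{dt}\phi(v_j)=0$ and $|p|\le\rho_j$.

Suppose first that $v_2\ge0$, so that $M=\gamma(v_1-v_2)$. If $v_2>0$, then $\dot M\le\gamma\delta$. If $v_2=0$, then $\dot M\le\gamma(p-\rho_1)\le\gamma\delta$. In both cases
$$
\dot S\le K(v_1-v_2)^2\le K(v_1^2-v_2^2)\le Kv_1^2-v_2^2 .
$$

Suppose next that $v_2<0$. If $v_1<0$, then $\dot M\le-\delta$. If $v_1=0$, then $\dot M\le-(p+\rho_2)\le-\delta$. If $v_1>0$, the definition of $\gamma$ gives
$$
\dot M\le\gamma(p-\rho_1)-(p+\rho_2)\le(1-\gamma)\bar\rho-\gamma\rho_1-\rho_2=-\delta .
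$$
Thus $\dot S\le-K\gamma^{-3}M^2$ in all three cases. Also $|v_2|\le|v_1|+M$, so the Cauchy–Schwarz inequality yields $v_2^2\le K(v_1^2+\gamma^{-3}M^2)$. This proves (11).

Since $S\ge0$ and $S(0)=0$, we have $\int_0^{t_f}e^{-\lambda t}\dot S\,dt\ge0$. Integrating (11) gives (10). ∎

### 4.2 Case 2: general costs and any relative degree

We first show that one input can give a family of scalar relay loops almost any dependence on the gain.

**Lemma 4.** *Let $f$ be continuous on $[0,R]$ with $f(0)=0$, and let $\epsilon>0$. There are $\tau>0$ and a step function $w$ on $[0,\tau]$ such that the solutions of $\dot v\in\rho\operatorname{Sign}(w-v)$, $v(0)=0$, satisfy $|v_\rho(\tau)-f(\rho)|\le\epsilon$ for all $\rho\in[0,R]$.*

*Proof.* The function $f$ is a uniform limit of functions $\rho g(\rho)$ with $g$ continuous. Approximating $g$ by a staircase, it suffices to consider
$$
\rho\Big(\theta_0+\sum_{j=1}^N\theta_j\operatorname{sign}(\rho-c_j)\Big), \tag{12}
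$$
with distinct $c_j$ and with $\max_{j\ge1}|\theta_j|$ as small as we wish. Let $\Theta=\sum_{j\ge0}|\theta_j|$.

Since $|v_\rho(t)|\le Rt$, a constant $w$ of large enough modulus imposes $\dot v_\rho=\rho$ for all $\rho$ at once, or $\dot v_\rho=-\rho$ for all $\rho$ at once. We call this a push up or down. An initial push produces the term $\rho\theta_0$.

For each $j\ge1$ with $\theta_j<0$, push up for a time $M$, hold $w=Mc_j$ for a time $|\theta_j|$, and push down for a time $M$. For $\theta_j>0$, reverse the three signs. The pushes cancel, so this stage changes $v_\rho$ by at most $\rho|\theta_j|$.

During the hold, $v_\rho$ is within $\Theta R$ of $M\rho$, or of $-M\rho$ in the reversed case. Hence the stage adds exactly $\rho\theta_j\operatorname{sign}(\rho-c_j)$ whenever $|\rho-c_j|>\Theta R/M$. For large $M$ the exceptional intervals are disjoint. The final value then differs from (12) by at most $2R\max_{j\ge1}|\theta_j|$. ∎

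**Theorem 4.** *Consider (9) under Assumptions 1 and 4, with a cost of the form (6). Exactly one of the following holds.*

*(i) $F(z)=\sum_{i=1}^m\alpha_i|(Cz)_i|$ with constants $\alpha_i\ge0$. In this case $J$ is nonincreasing for every bounded $d$.*

*(ii) For every $R>0$, every continuous $f$ on $[0,R]$ with $f(0)=0$, and every $\epsilon>0$, there are a smooth $d$ and a number $\beta>0$ such that*
$$
\Big|\frac{J(\rho)-J(0)}{\beta}-f(\rho)\Big|<\epsilon\qquad\text{for all }\rho\in[0,R]. \tag{13}
$$

*Proof.* Monotonicity in (i) follows by applying Theorem 1 to each block, with $\lambda_0<0$. It excludes (ii). We now assume that $F$ is not of the form (i), and prove (ii).

*Step 1: change of input.* For a bounded measurable $w:[0,t_f]\to\mathbb R^m$, let $Z[w]$ be the function $z$ defined by (3) with $\sigma=w$. Define
$$
\dot x_\rho\in A_cx_\rho+\rho\,\ell\tilde B\operatorname{Sign}(w-Cx_\rho),\quad x_\rho(0)=0,\qquad
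J_w(\rho)=\int_0^{t_f}e^{-\lambda t}F(Z[w]-x_\rho)\,dt .
$$
Suppose $w$ is smooth with $w(0)=0$, and put $Y=Z[w]$. Since $\Pi A_c=\Pi\tilde A$, we have $\Pi(\dot Y-A_cY)=0$. So $\dot Y=A_cY+\tilde Bd$ for a smooth $d$. Then $Y-x_\rho$ solves (9), and $J_w=J$.

For two inputs $w,w'$, inequality (1) gives
$$
\tfrac{d}{dt}V(x_\rho-x_\rho')\le4\rho\,\ell\,\|w-w'\|_1 .
$$
Any bounded $w$ is an $L_1$ limit of uniformly bounded smooth inputs vanishing at $0$, and the corresponding costs converge uniformly on $[0,R]$. It is therefore enough to obtain (13) for some $J_w$.

*Step 2: a direction to which the cost is sensitive.* Call $(\bar w,a)$ *admissible* if $\bar w$ is piecewise Lipschitz, $a$ is a step function, and
$$
\inf_{t,i}\big(|a_i(t)|-|\bar w_i(t)|\big)>0.
$$
Set
$$
\Phi(\bar w,a)=\frac12\int_0^{t_f}e^{-\lambda t}\big[F(Z[\bar w]+Ea)+F(Z[\bar w]-Ea)\big]dt .
$$
For $t_0\in(0,t_f)$ and $1\le i\le m$, let $X(t)=e^{A_c(t-t_0)}E\mathbf e_i$ for $t\ge t_0$, and $X(t)=0$ before. Since $\Pi E=0$, we have $Z[CX]=X$. We claim that, for some admissible pair and some such $X$, the function
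$$
\Gamma(\theta)=\Phi(\bar w+\theta CX,a)
$$
has a nonzero derivative at $\theta=0$.

Suppose not. Along any admissible segment in a direction $CX$, the function $\Phi$ is Lipschitz with derivative zero almost everywhere. So it is constant there. For fixed $a$, the admissible $\bar w$ form a convex set that is open in the supremum norm and, if nonempty, contains $0$. An admissible finite sum $\bar w=\sum_j\theta_jCX_j$ can thus be reached from $0$, within this set, by $N$ rounds of the steps $\theta_jCX_j/N$ with $N$ large. Hence $\Phi(\bar w,a)=\Phi(0,a)$.

Let $Y$ be any trajectory of the linear system $(A_c,\tilde B)$ with $Y(0)=0$ and a piecewise continuous input. Riemann sums in the variation of constants formula show that $Y$ is a uniform limit of sums $\sum_j\theta_jX_j$. So, whenever $(CY,a)$ is admissible,
$$
\int_0^{t_f}e^{-\lambda t}D(Y(t),a(t))\,dt=0,
$$
where
$$
D(Y,a)=F(Y+Ea)+F(Y-Ea)-F(Ea)-F(-Ea).
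$$
Since $D(0,a)=0$, delaying $Y$ and $a$ shows that the integral vanishes for every upper limit in $[0,t_f]$. The integrand therefore vanishes wherever $a$ is continuous.

By controllability, $Y(t_f/2)$ is arbitrary. We may prescribe $a$ near $t_f/2$ and take it large elsewhere. Hence $D(Y,a)=0$ for all vectors with $|a_i|>|(CY)_i|$ for every $i$. By continuity the same holds with weak inequalities.

Let $\zeta\in\ker C$, and let $\sigma,\sigma'$ lie in a common closed orthant. Taking $Y=\zeta+E(\sigma-\sigma')/2$ and $a=(\sigma+\sigma')/2$ gives
$$
F(\zeta+E\sigma)+F(\zeta-E\sigma')=H(\sigma+\sigma'),\qquad H(\sigma):=F(E\sigma/2)+F(-E\sigma/2).
$$
With $\sigma=\sigma'=0$ we get $F(\zeta)=0$. With $\sigma'=0$ we then get $F(\zeta+E\sigma)=H(\sigma)$. Since $H$ is even, it follows that $H$ is additive on each orthant. Being continuous, it equals $\sum_iH(\mathbf e_i)|\sigma_i|$. So $F$ has the form (i), a contradiction. The claim is proved.

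*Step 3: construction of the input.* Fix $\bar w,a,t_0,i$ with $\kappa=\Gamma'(0)\ne0$. By Lemma 4 there is a step function $w^\circ$ on some $[0,\tau]$ for which the solutions of $\dot v\in\rho\,\ell k_i\operatorname{Sign}(w^\circ-v)$, $v(0)=0$, satisfy
$$
|\kappa\,v_\rho(\tau)+f(\rho)|\le\epsilon/2,\qquad \rho\in[0,R]. \tag{14}
$$
For small $\beta$ let $I^-=[t_0-\beta\tau,t_0)$ and $I^+=[t_0,t_0+\beta\tau)$. Let $\chi$ be a square wave with values $\pm1$, mean zero and period $\beta^2$. Let $a^*$ be the vector with all entries $1+2\sup\|\bar w\|$. Define
$$
w(t)=\begin{cases}
\bar w(t)+\bar w(t+\beta\tau)+\chi(t)a^*,&t\in I^-,\\
\beta\,w^\circ\big((t-t_0)/\beta\big)\mathbf e_i,&t\in I^+,\\
\bar w(t)+\chi(t)a(t),&\text{otherwise.}
\end{cases}
$$
All estimates below are uniform in $\rho\in[0,R]$. Integration by parts shows that $\int\chi\varphi=O(\beta^2)$ over any interval, if $\varphi$ has uniformly bounded size and variation.

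Outside $I^+$, the components of $w$ are bounded away from zero. While $x_\rho$ is small, $\operatorname{Sign}(w-Cx_\rho)$ is therefore $\chi$ times a step function, and it contributes $O(\beta^2)$ to $x_\rho$. The estimates that follow keep $x_\rho=O(\beta)$, so this applies throughout. In particular $x_\rho=O(\beta^2)$ on $[0,t_0]$.

On $I^+$ we have $x_\rho=O(\beta)$, hence $\Pi x_\rho=O(\beta^2)$, and
$$
\tfrac{d}{dt}(Cx_\rho)_j\in\rho\,\ell k_j\operatorname{Sign}\big(w_j-(Cx_\rho)_j\big)+O(\beta).
$$
Lemma 1 gives $Cx_\rho=\beta v_\rho(\tau)\mathbf e_i+O(\beta^2)$ at the end of $I^+$. Consequently
$$
x_\rho(t)=\beta v_\rho(\tau)X(t)+O(\beta^2),\qquad t\ge t_0+\beta\tau. \tag{15}
$$

Next, $w-\bar w$ is the sum of three terms:

- $\chi$ times a step function;
- a bounded function with zero integral, supported on $I^-\cup I^+$;
- a function of size $O(\beta)$, supported on $I^+$.

Each changes $\zeta$ in (3) by $O(\beta^2)$ after $I^+$. Thus
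$$
Z[w]=Z[\bar w]+\chi Ea+O(\beta^2),\qquad t\ge t_0+\beta\tau. \tag{16}
$$

At $\rho=0$ we have $x_\rho\equiv0$. Since $F$ is locally Lipschitz, the interval $[0,t_0+\beta\tau]$ contributes $O(\beta^2)$ to $J_w(\rho)-J_w(0)$. On the remaining interval we use (15), (16) and the identity
$$
F(Y+\chi Ea)=\tfrac12\big[F(Y+Ea)+F(Y-Ea)\big]+\tfrac{\chi}{2}\big[F(Y+Ea)-F(Y-Ea)\big].
$$
The last term integrates to $O(\beta^2)$. The interval $I^+$ also contributes only $O(\beta^2)$ to the difference of values of $\Gamma$ below. We obtain
$$
J_w(\rho)-J_w(0)=\Gamma\big(-\beta v_\rho(\tau)\big)-\Gamma(0)+O(\beta^2)=-\beta\kappa\,v_\rho(\tau)+o(\beta).
$$
Together with (14), this gives (13) for small $\beta$. ∎

**Remark 2.** The framework of [1] requires $F(z)>0$ for $z\ne0$. If some $r_i\ge2$, then $\ker C\ne\{0\}$, so every positive definite $F$ in (6) falls under (ii). An oscillating $f$ then produces any number of spurious minima. Positive definiteness is also unnecessary: by (3), the cost of Theorem 1 vanishes only if $z\equiv0$.

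**Remark 3.** The uncertainty in (ii) may be large and fast, and $\beta$ may be small. Theorems 2 and 3 describe what remains for quadratic costs when the size of the uncertainty is prescribed.

## 5 Mechatronic Example

Consider the two-link manipulator of [1], with joint errors $e_i=q_i-q_{id}$ and unit feedback gains. The blocks of $\tilde A$ and $P$ are
$$
\begin{bmatrix}0&1\\-1&-1\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}3/2&1/2\\1/2&1\end{bmatrix},
$$
so $\sigma_i=\dot e_i+e_i/2$. The uncertainty is $\Delta b=\Delta G(q)$, where $G$ is the gravity vector and $\Delta=\operatorname{diag}\{-1,-3\}$. Thus $\bar\rho=3$. To meet Assumption 2 we take $\ell=\max\{\|G(q)\|,1\}$, which equals $\|G(q)\|$ near the reference.

On the reference, both angles equal $\vartheta=1/(1+e^{-t})$ for $0\le t\le4$. The parameters of [1] give
$$
G_1=g(10\cos\vartheta+5\cos2\vartheta),\qquad G_2=2.5\,g\cos2\vartheta,
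$$
where $g$ is the acceleration of gravity. Since $\cos\vartheta>0.55$ and $\cos2\vartheta>-0.39$, we have $3|G_2|<G_1$. Formula (5) gives $\rho^\circ=\max G_1/\|G\|=1$, attained at $\vartheta=\pi/4$. Under Assumption 1, every estimate of norm at least one therefore gives perfect tracking. The learning can locate this threshold, but it cannot single out the matrix $\Delta$.

By Theorem 1, for $\lambda$ large enough the cost
$$
\int_0^4e^{-\lambda t}\Big(\big|\dot e_1+\tfrac12e_1\big|+\big|\dot e_2+\tfrac12e_2\big|\Big)dt
$$
decreases strictly to zero as $\|\widehat\Delta\|$ goes from $0$ to $1$.

We do not claim that the quadratic cost of [1] has spurious minima for this constant $\Delta$. Theorem 2 shows that it has them for suitable time-varying uncertainties obeying the same bound. For example, there can be a minimum near $\|\widehat\Delta\|=0.3$ whose cost must rise by more than $54\%$ to leave it in either direction, since $(2.7/3.3)^3>0.54$.

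## 6 Conclusion

We have examined how the learning cost depends on an estimated switching gain, for ideal switching and cycles that start on the reference. A suitably discounted integral of the $1$-norm of the switching variable has no spurious minima, while quadratic costs can have arbitrarily many. For time-dependent uncertainties with a constant bound, weighted $1$-norms of that variable are the only running costs in the class (6) that are always monotone. In the same setting, with relative degree one, (10) is the sharp bound on the rise of a diagonal quadratic cost.

The sharp constant for higher relative degree remains open. For it we have only the lower bound of Theorem 2 and the finite upper bound of Lemma 3. Other open directions are the least admissible discount rate, and the effects of sampling and boundary layers.
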